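# Square-Root Regret for the Standard Expected Improvement Algorithm with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is among the most widely used rules in Bayesian optimization, but its regret under noisy observations has not been determined. Most guarantees require a modified algorithm. For the unmodified algorithm, the best reported bound is $\widetilde O(T^{3/4})$ under a squared exponential prior, with larger exponents under Matérn priors. We show that standard EI, with either of the usual posterior mean incumbents, has Bayesian regret $\widetilde O(\sqrt T)$. This holds in every dimension, for the squared exponential kernel and for Matérn kernels of every smoothness. We also show that EI with the best observation as its incumbent has linear regret almost surely. The analysis treats EI as an indexed minimum empirical divergence algorithm whose confidence parameter equals one. Its main new step shows that, under any sampling policy, the largest expected improvement bounds the Bayesian simple regret up to a polylogarithmic factor.

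## 1 Introduction

In the Gaussian process (GP) bandit problem, a learner maximizes an unknown function $f$ drawn from a known GP prior. In each round it queries one point and observes the value of $f$ there, corrupted by noise. Its cumulative regret is the total amount by which the queried values fall short of $\max f$.

The expected improvement algorithm (Mockus et al., 1978; Jones et al., 1998) maintains a reference value, called the *incumbent*. It queries the point whose expected excess over the incumbent is largest. The rule has a closed form and no exploration parameter. With noisy data, three incumbents are common: the largest posterior mean, the largest posterior mean among the queried points, and the largest observation.

### 1.1 Motivation and Related Work

The regret of other standard algorithms is much better understood. Srinivas et al. (2010) bounded the regret of GP-UCB through the maximum information gain. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained high-probability bounds of $\widetilde O(\sqrt T)$ for GP-UCB and Thompson sampling, covering the squared exponential (SE) kernel and Matérn kernels of smoothness $\nu>2$. Zheng (2026) proved bounds of this order in expectation for UCB-type rules and the same kernels. Takeno and Iwazaki (2026) list EI among the algorithms whose regret guarantees remain open.

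For EI without noise, convergence rates go back to Bull (2011). With noise, most analyses alter the rule. Wang and de Freitas (2014) and Tran-The et al. (2022) multiply the posterior variance by a growing factor. Takeno et al. (2025) replace the incumbent by the maximum of a posterior sample. They also document errors in several earlier analyses of the unaltered rule.

The closest work is that of Wang et al. (2025), who study standard EI under a GP prior. For the two posterior mean incumbents they report the bounds in Table 1. For the best observation incumbent they obtain an alternative: either the regret is sublinear, or a noisy version of the simple regret converges quickly. Two questions remain. Does standard EI have regret $\widetilde O(\sqrt T)$? Is its regret sublinear with the best observation incumbent? We answer the first positively and the second negatively.

| Reference | Version of EI | SE kernel | Matérn kernel |
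|---|---|---|---|
| Wang and de Freitas (2014) | Inflated variance | $\widetilde O(\sqrt T)$ | $\widetilde O(T^{\frac{2\nu+3d}{4\nu+2d}})$ |
| Takeno et al. (2025) | Randomized incumbent | $\widetilde O(\sqrt T)$ | $\widetilde O(T^{\frac{\nu+d}{2\nu+d}})$ |
| Wang et al. (2025) | Standard, posterior mean | $\widetilde O(T^{3/4})$ | $\widetilde O(T^{\frac{3\nu+2d}{4\nu+2d}})$ |
| Theorem 1 | Standard, posterior mean | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$, all $\nu>0$ |
| Theorem 2 | Standard, best observation | $\Theta(T)$ | $\Theta(T)$, all $\nu>0$ |

*Table 1: Cumulative regret of EI with noise. The first row concerns a fixed function in the reproducing kernel Hilbert space (RKHS), with the rate as restated by Takeno et al. (2025). The other rows concern a GP prior. The first and third rows hold with high probability and the rest hold in expectation.*

Our approach comes from the LinIMED algorithms of Bian and Tan (2024) for linear bandits. Sections 3.1 and 3.2 describe what we take from that work and from analyses of GP-UCB.

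## 2 Problem Statement

**Notations.** We write $a_+=\max(a,0)$ and $\|v\|_A^2=\langle v,Av\rangle$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and
$$\Psi(u)=\int_u^\infty\bar\Phi(y)\,dy=\phi(u)-u\bar\Phi(u).$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension, the kernel and the noise variance. We put $\ell=\log T$. The notation $\widetilde O(\cdot)$ hides a factor $C\ell^\kappa$, where $\kappa$ depends only on $d$ and, for Matérn kernels, on $\nu$.

**The Gaussian Process Bandit Model.** Let $\mathcal X=[0,1]^d$. Let $f$ be a centered GP with covariance $k(x,x')=\int e^{i\omega\cdot(x-x')}\,\Pi(d\omega)$, where $\Pi$ is a symmetric probability measure. In round $t$ the learner chooses $X_t\in\mathcal X$ as a measurable function of the history $\mathcal F_{t-1}$ and observes
$$Y_t=f(X_t)+\eta_t .$$
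The $\eta_t$ are independent $N(0,\lambda)$ variables, independent of $f$, with $\lambda>0$. Put $f^*=\max f$, $\Delta_t=f^*-f(X_t)$ and $R_T=\sum_{t\le T}\Delta_t$. Expectations are over both $f$ and the noise.

**Assumption 1.** One of the following holds.

- **(A)** $\int e^{a|\omega|}\,\Pi(d\omega)<\infty$ for some $a>0$.
- **(M)** For some $\nu>0$, $\Pi$ has a density lying between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$.

Case (A) contains the SE kernel $\exp(-|x-x'|^2/2h^2)$. Case (M) contains all Matérn kernels.

The model is a linear bandit in a Hilbert space. Let $\mathcal H$ be the real Hilbert space of $g\in L^2(\Pi)$ with $g(-\omega)=\overline{g(\omega)}$. Define
$$v(x)(\omega)=e^{i\omega\cdot x},\qquad V_t=I+\lambda^{-1}\sum_{j\le t}v(X_j)\otimes v(X_j).$$
Then $\|v(x)\|=1$ and $\|v(x)-v(x')\|\le C|x-x'|^\theta$, with $\theta=1/2$ in case (A) and $\theta=\min(\nu,1)/2$ in case (M). We therefore take $f$ continuous, and $\mathbb E\|f\|_\infty^2<\infty$.

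Given $\mathcal F_t$, the function $f$ is a GP with mean $\mu_t$. The posterior standard deviations of $f(x)$ and of $f(x)-f(x')$ are
$$\sigma_t(x)=\|v(x)\|_{V_t^{-1}},\qquad \rho_t(x,x')=\|v(x)-v(x')\|_{V_t^{-1}}.$$
Both are nonincreasing in $t$. Since $I\preceq V_t\preceq(1+t/\lambda)I$,
$$\sigma_{\min}:=\sqrt{\lambda/(\lambda+T)}\le\sigma_t(x)\le1\qquad(t\le T).\tag{1}$$
We write $w_t=\sigma_{t-1}(X_t)$ for the width of the query, $\mu_t^*=\max_x\mu_t(x)$, and $\hat X_t$ for a maximizer of $\mu_t$. All maximizers are selected measurably. The RKHS norm is $\|\cdot\|_k$.

## 3 Description of the GP-EI Algorithms

The expected improvement over a value $m$ is
$$\mathrm{EI}_t(x;m)=\mathbb E[(f(x)-m)_+\mid\mathcal F_t]=\sigma_t(x)\,\Psi\!\left(\frac{m-\mu_t(x)}{\sigma_t(x)}\right).$$

**Algorithm 1: GP-EI-$j$ for $j\in\{1,2,3\}$**

1. Query an arbitrary point $X_1$ and observe $Y_1$.
2. For $t=1,2,\dots$, compute the incumbent
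$$m_t=\begin{cases}\mu_t^*&\text{(GP-EI-1)},\\ \max_{i\le t}\mu_t(X_i)&\text{(GP-EI-2)},\\ \max_{i\le t}Y_i&\text{(GP-EI-3)}.\end{cases}$$
Then query $X_{t+1}\in\arg\max_x\mathrm{EI}_t(x;m_t)$ and observe $Y_{t+1}$.

None of the three versions uses the horizon or a confidence level.

### 3.1 Relation to the LinIMED algorithm of Bian and Tan (2024)

LinIMED extends the indexed minimum empirical divergence algorithm of Honda and Takemura (2015) to linear bandits. In our notation, LinIMED-1 minimizes
$$I_t^\beta(x)=\frac{u_t(x)^2}{\beta}+\log\frac1{\beta\sigma_t(x)^2},\qquad u_t(x)=\frac{\mu_t^*-\mu_t(x)}{\sigma_t(x)},$$
where $\beta$ is a squared confidence radius that grows with $t$. The classical bounds $\phi(u)/(3+u^2)\le\Psi(u)\le\phi(u)/(1+u^2)$ for $u\ge0$ give
$$-2\log \mathrm{EI}_t(x;\mu_t^*)=I_t^1(x)+2\log\big(1+u_t(x)^2\big)+O(1).$$
Thus, up to lower-order terms, GP-EI-1 is LinIMED-1 with $\beta=1$. Ryzhov (2016) uses the same tail expansion to study EI on finitely many arms.

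Bian and Tan compare the index of the chosen arm with that of the empirical leader, which bounds the empirical gap by the width. They then count wide rounds by dyadic peeling and an elliptical potential count lemma. We use both steps.

Their treatment of an underestimated optimal arm does not carry over. An underestimate by $u$ standard deviations costs a factor of order $\exp(u^2/\beta)$. This is bounded when $\beta$ is a squared confidence radius, but can be a power of $T$ when $\beta=1$. Theorem 3 below replaces that step by an average over the posterior.

### 3.2 Relation to Analyses of GP-UCB

The $\widetilde O(\sqrt T)$ bounds for GP-UCB exploit the fact that the queries concentrate on a small near-optimal set (Iwazaki, 2025; Zheng, 2026), an idea used earlier by Scarlett (2018). These works use the quadratic shape of a smooth sample path near its maximum. Our Lemma 5 covers every $\nu>0$ by a perturbation argument in the spirit of the isolation lemma of Mulmuley et al. (1987).

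To calibrate a UCB coefficient for the SE kernel, Zheng (2026) bounds the entropy of normalized polynomial features uniformly over designs. Our Lemma 6 is a local bound of the same type. EI has no coefficient to calibrate, and we use the bound to compare a supremum with a single expected improvement.

## 4 Theorem Statements

**Theorem 1.** Under Assumption 1, GP-EI-1 and GP-EI-2 satisfy
$$\mathbb E R_T=\widetilde O(\sqrt T).$$

**Corollary 1.** In the same setting, $\mathbb E[f^*-f(\hat X_T)]=\widetilde O(T^{-1/2})$. Moreover, $R_T=\widetilde O(\sqrt T)$ almost surely, with a random leading constant.

**Theorem 2.** Let $k$ be an SE kernel or satisfy (M). Almost surely, GP-EI-3 places a positive lower limiting fraction of its queries in every nonempty open subset of $\mathcal X$, and
$$\liminf_{T\to\infty}R_T/T>0 .$$
In particular, $\mathbb ER_T=\Theta(T)$.

For the last theorem, define
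$$D_t=(f^*-\mu_t^*)_+,\qquad J_t=\max_x\mathrm{EI}_t(x;\mu_t^*).$$

**Theorem 3.** Under Assumption 1 there is a deterministic $A=\widetilde O(1)$ such that, for every policy and every stopping time $\tau\in\{1,\dots,T\}$,
$$\mathbb EJ_\tau\le\mathbb ED_\tau\le A\,\mathbb EJ_\tau .$$
In particular, $\mathbb E[f^*-f(\hat X_\tau)]\le A\,\mathbb EJ_\tau$.

The exponent $1/2$ in Theorem 1 cannot be improved in general. Every policy has Bayesian regret $\Omega(\sqrt T)$ under the SE prior in any dimension (Zheng, 2026, Theorem 5.9). Scarlett (2018) proved this lower bound in dimension one for smooth priors, including Matérn priors with $\nu>2$. We do not prove lower bounds for the remaining kernels, and we have not optimized the powers of $\log T$.

Theorem 3 exchanges a maximum and an expectation at polylogarithmic cost. For $K$ independent Gaussian arms with arbitrary means, this exchange can cost a factor close to $K$. A fine discretization of $\mathcal X$ would therefore lose a power of $T$. Since Theorem 3 allows stopping times, it also applies to the practice of stopping when the largest expected improvement is small (Jones et al., 1998).

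## 5 Proof Sketch of Theorem 1

This section outlines the argument. Appendices A–C contain the complete proof. We begin with a confidence bound and a count lemma. Write $e_t=f-\mu_t$.

**Lemma 1.** There is a constant $C_0\ge2$ such that the following holds with $b=C_0\sqrt\ell$. For every policy, all large $T$ and each $t\le T$, the event
$$B_t=\Big\{|e_t(x)|\le b\sigma_t(x)\ \text{ and }\ |e_t(x)-e_t(x')|\le b\big(\rho_t(x,x')+T^{-1}\big)\ \text{ for all }x,x'\Big\}$$
has probability at least $1-T^{-3}$.

**Lemma 2.** Let $c_\lambda=\sqrt{\lambda/(2+2\lambda)}$, $0<s\le L\le1$ and $Q\subseteq\mathcal X$. Suppose that $\sigma_{t_0}\le L$ on $Q$. Suppose also that all $v(x)$, $x\in Q$, lie within distance $c_\lambda s$ of a subspace $H_0$ of dimension at most $r$. Then
$$\sum_{t>t_0}\mathbb 1\{X_t\in Q,\ w_t>s\}\le\frac{Cr}{s^2}\log\frac{2L}{s}.$$

Lemma 2 is the count lemma used by Bian and Tan (see Lattimore and Szepesvári, 2020, Exercise 19.3), combined with the finite-rank splitting of Vakili et al. (2021).

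Consider GP-EI-1, and let $W$ be the expected sum of the widths. The index comparison gives $\Delta_t\le D_{t-1}+2bw_t$ on $B_{t-1}$. Since $X_t$ maximizes EI, we also have $J_{t-1}\le w_t$. Theorem 3 then bounds $\sum_t\mathbb ED_{t-1}$ by $AW$, so it suffices to bound $W$.

Rounds with $D_{t-1}\ge2Aw_t$ contribute at most $W/2$ to $W$. In every other round, the query is within $\widetilde O(w_t)$ of optimal. We peel these rounds according to $w_t\in(s,2s]$. The $\widetilde O(s)$-optimal set is covered by $\widetilde O(1)$ cubes, and Lemma 2 applies on each with $r=\widetilde O(1)$. Hence there are $\widetilde O(s^{-2})$ such rounds. Summing over dyadic $s\ge\sigma_{\min}/2$ gives $W\le W/2+\widetilde O(\sqrt T)$.

For Theorem 3 we apply the same peeling to all points that could plausibly be optimal. Those of width about $s$ lie in $\widetilde O(1)$ cubes whenever the true maximizer is among them. On each cube the posterior is nearly a random polynomial, so it can be represented by $\widetilde O(1)$ points. Each representative contributes at most a constant times $J_t$.

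## 6 Future Work

The sharp logarithmic factor in Theorem 1 is unknown. Our upper bounds also use the prior in an essential way. They do not cover a fixed function in the RKHS, or kernel parameters estimated during the run. It would also be useful to analyze versions of EI that integrate over the uncertainty in the incumbent.

## A Proofs of Lemmas 1 and 2

Throughout Appendices A–C, $T$ exceeds a constant depending only on $d$, $k$ and $\lambda$. Smaller $T\ge2$ are covered by enlarging constants.

### A.1 Proof of Lemma 1

Condition on $\mathcal F_t$. Then $e_t$ is a centered GP with canonical distance $\rho_t(x,x')\le C|x-x'|^\theta$. Divide $\mathcal X$ into cubes of side $1/\lceil T^{2/\theta}\rceil$, and let $[x]$ be the center of a cube containing $x$. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007) give, on each cube,
$$\mathbb P\Big(\sup_x|e_t(x)-e_t([x])|>C(1+u)T^{-2}\,\Big|\,\mathcal F_t\Big)\le2e^{-u^2/2}.$$

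There are polynomially many cubes and pairs of centers. For $C_0$ large, a union bound therefore shows that, with probability at least $1-T^{-3}$, for all $x,x'$,
$$|e_t(x)-e_t([x])|\le\tfrac b2T^{-2},\qquad |e_t([x])|\le\tfrac b2\sigma_t([x]),\qquad |e_t([x])-e_t([x'])|\le\tfrac b2\rho_t([x],[x']).$$
Replacing points by centers changes $\sigma_t$ and $\rho_t$ by at most $CT^{-2}$. Together with (1), these inequalities imply $B_t$. ∎

### A.2 Proof of Lemma 2

Take any $n$ of the counted rounds, $t_1<\dots<t_n$. Let $G$ be the Gram matrix of the vectors $V_{t_0}^{-1/2}v(X_{t_i})$. Deleting the other observations made after $t_0$ can only increase the widths in these rounds. The sequential formula for the determinant thus gives
$$\log\det(I+G/\lambda)\ge n\log(1+s^2/\lambda)\ge\frac{ns^2}{1+\lambda}.$$

Project the vectors onto $V_{t_0}^{-1/2}H_0$ and its orthogonal complement. Since $V_{t_0}^{-1/2}$ is a contraction, this writes $G=G_1+G_2$ with positive semidefinite terms satisfying
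$$\operatorname{rank}G_1\le r,\qquad \operatorname{tr}G_1\le nL^2,\qquad \operatorname{tr}G_2\le nc_\lambda^2s^2 .$$
By concavity of the log-determinant,
$$\log\det(I+G/\lambda)\le\log\det(I+G_1/\lambda)+\frac{\operatorname{tr}G_2}{\lambda}\le r\log\Big(1+\frac{nL^2}{\lambda r}\Big)+\frac{ns^2}{2+2\lambda}.$$

Put $y=ns^2/((2+2\lambda)r)$ and $R=L^2/(c_\lambda s)^2\ge1$. The two bounds yield $y\le\log(1+Ry)\le\log(2R)+y/2$. Hence $y\le2\log(2R)$, which is the claim. ∎

## B Proof of the simple regret bound for arbitrary policies (Proof of Theorem 3)

### B.1 Statement of Lemmas

The *$n$-grid* is the division of $\mathcal X$ into $n^d$ closed cubes of side $1/n$.

**Lemma 3.** For each $\varepsilon\in(0,1]$ there are positive integers $n(\varepsilon)$ and $q(\varepsilon)$ with the following property. On each cube of the $n(\varepsilon)$-grid, some polynomial $p$ of degree at most $q(\varepsilon)$, with coefficients in $\mathcal H$, satisfies $\|v(x)-p(x)\|\le\varepsilon$.

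- In case (A), $n(\varepsilon)$ is constant and $q(\varepsilon)\le C\log(2/\varepsilon)$.
- In case (M), $q(\varepsilon)=\lceil\nu\rceil$ and $n(\varepsilon)=\lceil(C_1/\varepsilon)^{1/\nu}\rceil$ for a constant $C_1\ge1$.

We denote this grid by $\mathcal Q(\varepsilon)$, and we put $\mathcal X(\Delta)=\{x:f(x)\ge f^*-\Delta\}$.

**Lemma 4.** If $U\ge2$ and $u\le U$, then $\bar\Phi(u-1/U)\le e^2\bar\Phi(u)$ and $\Psi(u-1/U)\le56\,\Psi(u)$.

**Lemma 5.** Fix $\varepsilon\in[1/T,1]$ and $K\ge1$. With probability at least $1-T^{-4}$, the set $\mathcal X(K\varepsilon)$ meets at most $N(K)$ cubes of $\mathcal Q(\varepsilon)$. Here $N(K)=C$ in case (A), and $N(K)=C\ell(K\sqrt\ell)^{d/\nu}$ in case (M).

**Lemma 6.** Let $0<\alpha\le1/4$, $0<s\le1$, $Q\in\mathcal Q(\alpha s)$ and $q=q(\alpha s)$. For every history, the set $\{x\in Q:s<\sigma_t(x)\le2s\}$ can be partitioned into at most $(2/\alpha)(160q/\alpha)^{2d}$ sets of $\rho_t$-diameter at most $8\alpha s$.

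### B.2 Proof of Lemma 3

On a cube of the $n$-grid with center $z$, let
$$p_0(x)(\omega)=e^{i\omega\cdot z}\sum_{j\le q}\frac{(i\omega\cdot(x-z))^j}{j!}.$$
Taylor's theorem gives
$$|v(x)(\omega)-p_0(x)(\omega)|\le\frac{(\sqrt d\,|\omega|/n)^{q+1}}{(q+1)!}.\tag{2}$$

In case (A), take $n=\lceil4\sqrt d/a\rceil$ and $p=p_0$. The right side of (2) is at most $2^{-q-1}e^{a|\omega|/2}$, so $\|v(x)-p(x)\|\le C2^{-q}$.

In case (M), take $q=\lceil\nu\rceil$ and $p=p_0\mathbb 1\{|\omega|\le n\}$. Then
$$\|v(x)-p(x)\|^2\le Cn^{-2q-2}\int_{|\omega|\le n}|\omega|^{2q+2}\,\Pi(d\omega)+\Pi(|\omega|>n)\le Cn^{-2\nu}.\qquad∎$$

### B.3 Proof of Lemma 4

The Gaussian hazard rate satisfies $\phi(y)/\bar\Phi(y)\le1+y_+$, which is at most $2U$ for $y\le U+1/U$. In this range, a shift by $1/U$ changes $\log\bar\Phi$ by at most $2$. This proves the first claim. For the second,
$$\Psi(u-1/U)-\Psi(u)\le\frac{\bar\Phi(u-1/U)}U\le e^4\,\frac{\bar\Phi(u+1/U)}U\le e^4\Psi(u),$$
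and $1+e^4<56$. ∎

### B.4 Proof of Lemma 5

In case (A) the whole grid has a constant number of cubes. Assume (M).

**Step 1: bump functions.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. For $i\in\{0,\dots,n-1\}^d$ put
$$\psi_i(x)=\psi(nx-i),\qquad Q_i=(i+[0,1]^d)/n .$$
Split the indices into at most $2^d$ classes according to the parities of their coordinates. Within a class $\mathcal I$ the supports are disjoint.

For each fixed integer $m\ge0$, the squared Sobolev norm of order $m$ of $\sum_{i\in\mathcal I}a_i\psi_i$ is therefore at most $Cn^{2m-d}|a|^2$. Hölder's inequality on the Fourier side extends this bound to the order $\nu+d/2$. By (M), that Sobolev norm dominates $\|\cdot\|_k$ up to a constant. So for some $c_1\in(0,1]$,
$$\Big\|\sum_{i\in\mathcal I}a_i\psi_i\Big\|_k\le\frac{|a|}{\zeta},\qquad\zeta=c_1n^{-\nu}.\tag{3}$$

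By duality, (3) implies that $k-\zeta^2\sum_{i\in\mathcal I}\psi_i\otimes\psi_i$ is positive semidefinite. Hence $f$ has the law of
$$g+\zeta\sum_{i\in\mathcal I}\xi_i\psi_i ,$$
where the $\xi_i$ are independent standard normal variables and $g$ is an independent GP. The increments of $g$ have variance at most that of the increments of $f$, so $g$ can be taken continuous. In this representation,
$$\max_{Q_i}f=\zeta(a_i+\xi_i),\qquad a_i=\zeta^{-1}\max_{Q_i}g\qquad(i\in\mathcal I).\tag{4}$$

**Step 2: choice of a coarser grid.** Put
$$U=2+\sqrt{2d\log n(\varepsilon)}\le C\sqrt\ell,\qquad n=\big\lfloor(c_1/(UK\varepsilon))^{1/\nu}\big\rfloor\le n(\varepsilon).$$
Then $n(\varepsilon)/\max(n,1)\le C(UK)^{1/\nu}$. If $n=0$, the entire grid $\mathcal Q(\varepsilon)$ has at most $N(K)$ cubes.

Otherwise $\zeta\ge UK\varepsilon$, and each $Q_i$ meets at most $C(UK)^{d/\nu}$ cubes of $\mathcal Q(\varepsilon)$. It suffices to show that, in each class, at most $100\ell$ of the $Q_i$ meet $\mathcal X(K\varepsilon)$, except with probability $2T^{-5}$.

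**Step 3: counting near-maximal cubes.** Condition on $g$. We may assume $|\mathcal I|>5\ell$. Choose $y$ such that $\sum_{i\in\mathcal I}\bar\Phi(y-a_i)=5\ell$. By independence,
$$\mathbb P\Big(\max_{i\in\mathcal I}(a_i+\xi_i)\le y\,\Big|\,g\Big)\le e^{-5\ell}=T^{-5}.$$
Outside this event, (4) shows that every $Q_i$ meeting $\mathcal X(K\varepsilon)$ has $a_i+\xi_i>y-1/U$. Let $M$ be the number of indices satisfying this inequality.

If $y-a_i\le U$, Lemma 4 bounds the probability that $i$ is counted by $e^2\bar\Phi(y-a_i)$. If $y-a_i>U$, that probability is at most $\bar\Phi(U-1)\le n(\varepsilon)^{-d}\le1/|\mathcal I|$. Thus $M$ is a sum of independent Bernoulli variables with mean at most $5e^2\ell+1\le45\ell$. Chernoff's bound gives
$$\mathbb P(M\ge100\ell\mid g)\le e^{45(e-1)\ell-100\ell}\le T^{-5}.\qquad∎$$

### B.5 Proof of Lemma 6

We use Warren's theorem (Warren, 1968): $n\ge d$ real polynomials in $d$ variables, each of degree at most $q$, realize at most $(4eqn/d)^d$ sign vectors in $\{-1,1\}^n$. The passage from sign vectors to packings follows Dudley (1978).

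Take $p$ from Lemma 3 and put $g(x)=V_t^{-1/2}p(x)$. This is a polynomial with values in a finite-dimensional Euclidean space, and it is within $\alpha s$ of $V_t^{-1/2}v(x)$. On the set to be partitioned, $\|g(x)\|\in[3s/4,9s/4]$.

Suppose that $x_1,\dots,x_M$ belong to this set and that the vectors $g(x_i)$ make pairwise angles at least $\alpha$. Draw $n=d+\lceil(2\pi/\alpha)\log M\rceil$ independent standard Gaussian vectors $\xi_j$. A given pair of points receives the same signs from all the polynomials $\langle\xi_j,g(\cdot)\rangle$ with probability at most $(1-\alpha/\pi)^n\le M^{-2}$. Some realization therefore gives $M$ distinct sign vectors with no zero entries.

Warren's theorem and the inequality $\log M\le2dM^{1/(2d)}$ yield
$$M^{1/d}\le\frac{4eqn}d\le\frac{4e(2+4\pi)q}{\alpha}M^{1/(2d)}.$$
Hence $M\le(160q/\alpha)^{2d}$.

Take a maximal such family, and assign each point $x$ to a member $x_i$ for which the angle between $g(x)$ and $g(x_i)$ is less than $\alpha$. Subdivide further according to $\|g(x)\|$, using at most $2/\alpha$ intervals of length $\alpha s$. Two points in the same part satisfy
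$$\|g(x)-g(x')\|\le\alpha s+\tfrac{9s}4\cdot2\alpha .$$
Adding the two approximation errors gives $\rho_t(x,x')\le8\alpha s$. ∎

### B.6 Proof of Theorem 3

The lower bound follows from $(f(x)-\mu_t^*)_+\le D_t$. The final assertion follows from the upper bound and $\mathbb Ef(\hat X_\tau)=\mathbb E\mu_\tau^*$. To prove the upper bound, define
$$\mathcal S=\{2^{-j}:j\ge1,\ 2^{1-j}\ge\sigma_{\min}\},\qquad\alpha=\frac1{10b^2},\qquad\bar q=\max_{s\in\mathcal S}q(\alpha s).$$
By (1), every $\sigma_t(x)$ with $t\le T$ lies in $(s,2s]$ for exactly one $s\in\mathcal S$. Also $|\mathcal S|\le C\ell$, $\bar q\le C\ell$, and $\alpha s\ge1/T$ for all $s\in\mathcal S$.

Let $G(K)$ be the event that, for every $s\in\mathcal S$, the set $\mathcal X(K\alpha s)$ meets at most $N(K)$ cubes of $\mathcal Q(\alpha s)$. Let $B=\bigcap_{t=1}^TB_t$. By Lemmas 1 and 5,
$$\mathbb P(\overline B)\le T^{-2},\qquad\mathbb P\big(\overline{G(K)}\big)\le T^{-2}.\tag{5}$$
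Set $K_1=6b/\alpha$.

**Step 1: representatives determined by the history.** Fix $t$ and a history up to time $t$. For $s\in\mathcal S$, let
$$S_s=\{x:\ s<\sigma_t(x)\le2s,\ \ \mu_t^*-\mu_t(x)\le b\sigma_t(x)\}.$$
Call $s$ *sparse* if $S_s$ meets at most $N(K_1)$ cubes of $\mathcal Q(\alpha s)$.

For each sparse $s$, apply Lemma 6 in these cubes to partition $S_s$. In each nonempty part $P$, choose a point $z$ with $\mu_t(z)\ge\sup_P\mu_t-\alpha s$. Let $\mathcal Z$ be the set of all chosen points. It depends only on the history, and
$$|\mathcal Z|\le A_0:=|\mathcal S|\,N(K_1)\,\frac2\alpha\Big(\frac{160\bar q}\alpha\Big)^{2d}=\widetilde O(1).$$

**Step 2: a pathwise bound.** We claim that on $B_t\cap G(K_1)$,
$$D_t\le\sum_{z\in\mathcal Z}\Big(f(z)+\frac{\sigma_t(z)}b-\mu_t^*\Big)_+ .\tag{6}$$
Assume $D_t>0$, and let $x^*$ maximize $f$. Then $\mu_t(x^*)+b\sigma_t(x^*)\ge f^*>\mu_t^*$, so $x^*\in S_s$ for some $s$. For this $s$,
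$$f^*\le\mu_t^*+2bs,\qquad f(x)\ge\mu_t^*-4bs\quad(x\in S_s).$$
Thus $S_s\subseteq\mathcal X(6bs)=\mathcal X(K_1\alpha s)$, and $G(K_1)$ implies that $s$ is sparse.

Let $z$ represent the part containing $x^*$. The increment bound in $B_t$ gives
$$f^*-f(z)\le\alpha s+b(8\alpha s+T^{-1})\le10b\alpha s=\frac sb\le\frac{\sigma_t(z)}b .$$
This proves (6).

**Step 3: averaging over the posterior.** For $z\in\mathcal Z$, the number $u=(\mu_t^*-\mu_t(z))/\sigma_t(z)$ is at most $b$. The posterior expectation of the corresponding term of (6) is, by Lemma 4,
$$\sigma_t(z)\Psi(u-1/b)\le56\,\sigma_t(z)\Psi(u)\le56J_t .$$
The right side of (6) is nonnegative on the whole probability space. Therefore
$$\mathbb E\big[D_t\mathbb 1\{B_t,G(K_1)\}\mid\mathcal F_t\big]\le56A_0J_t .$$

Multiply by $\mathbb 1\{\tau=t\}$, sum over $t$ and take expectations. Bounding the complementary event by (5) and the Cauchy–Schwarz inequality, we obtain
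$$\mathbb ED_\tau\le56A_0\,\mathbb EJ_\tau+T^{-1}\sqrt{2\,\mathbb ED_\tau^2}.$$
Since $|\mu_\tau^*|\le\mathbb E[\|f\|_\infty\mid\mathcal F_\tau]$, we have $\mathbb ED_\tau^2\le4\mathbb E\|f\|_\infty^2$. Evaluating EI at $\hat X_\tau$ shows that $J_\tau\ge\phi(0)\sigma_{\min}$. For large $T$ the last term is therefore at most $\mathbb EJ_\tau$, and the theorem holds with $A=56A_0+1$. ∎

## C Proof of the regret bound for GP-EI-1 and GP-EI-2 (Complete proof of Theorem 1)

### C.1 Statement of the Lemma

Both incumbents satisfy
$$\max_{i\le t}\mu_t(X_i)\le m_t\le\mu_t^*,\tag{7}$$
and we use nothing else about them. Define
$$\Lambda_t=\max_{i\le t}\big(f(X_i)-bw_i\big),\qquad\iota_t=\Lambda_t-\Lambda_{t-1}\ge0\quad(t\ge2).$$
As with the improvements in Bull's (2011) noiseless analysis, these increments telescope:
$$\sum_{t=2}^T\iota_t\le2\|f\|_\infty+b.\tag{8}$$

**Lemma 7.** On the event $B$, for $2\le t\le T$,
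$$J_{t-1}\le\iota_t+3bw_t,\qquad\Delta_t\le D_{t-1}+\iota_t+5bw_t .$$

### C.2 Proof of Lemma 7

Let $M_t=\mathrm{EI}_{t-1}(X_t;m_{t-1})$ be the maximal value of the acquisition function. By (7), $J_{t-1}\le M_t$. Jensen's inequality at $\hat X_{t-1}$ gives $\mu_{t-1}^*-m_{t-1}\le M_t$.

For $i<t$ we have $\sigma_{t-1}(X_i)\le w_i$. Hence (7) and $B_{t-1}$ imply $m_{t-1}\ge\Lambda_{t-1}$. Also $\mu_{t-1}(X_t)\le f(X_t)+bw_t\le\Lambda_t+2bw_t$. It follows that
$$M_t\le\big(\mu_{t-1}(X_t)-m_{t-1}\big)_++w_t\le\iota_t+3bw_t,\tag{9}$$
which proves the first claim.

Put $\hat\Delta_t=m_{t-1}-\mu_{t-1}(X_t)$. If $\hat\Delta_t>0$, then $\Psi\le\phi$ on $[0,\infty)$ and (7) give
$$w_t\,\phi(\hat\Delta_t/w_t)\ge M_t\ge\mathrm{EI}_{t-1}(\hat X_{t-1};m_{t-1})\ge\phi(0)\,\sigma_{t-1}(\hat X_{t-1}).$$
Taking logarithms yields the LinIMED index comparison with $\beta=1$:
$$\frac{\hat\Delta_t^2}{w_t^2}+\log\frac1{w_t^2}\le\log\frac1{\sigma_{t-1}(\hat X_{t-1})^2}\le\log(1+T/\lambda)\le b^2 .$$
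Since $w_t\le1$, we have $\hat\Delta_t\le bw_t$, whatever the sign of $\hat\Delta_t$. A bound of this form also appears in Wang and de Freitas (2014).

Finally,
$$\Delta_t=(f^*-\mu_{t-1}^*)+(\mu_{t-1}^*-m_{t-1})+\hat\Delta_t-e_{t-1}(X_t)\le D_{t-1}+M_t+2bw_t ,$$
and (9) gives the second claim. ∎

### C.3 Proof of Theorem 1

All sums over $t$ in this proof run from $2$ to $T$. Let
$$W=\mathbb E\sum_tw_t,\qquad Z_t=D_{t-1}+\iota_t .$$
By (1), $c\sqrt T\le W\le T$. Apply Theorem 3 at each deterministic time. Then use Lemma 7 on $B$ and $J_{t-1}\le1$ on $\overline B$. With (5) and (8), this gives, for large $T$,
$$\mathbb E\sum_tZ_t\le A\sum_t\mathbb EJ_{t-1}+Cb\le3AbW+CAb\le4AbW.\tag{10}$$
The second inequality of Lemma 7 now yields
$$\mathbb ER_T\le\mathbb E\Delta_1+4AbW+5bW+2T\,\mathbb E\big[\|f\|_\infty\mathbb 1\{\overline B\}\big]\le9AbW+C.\tag{11}$$

It remains to bound $W$. Put $\Gamma=8Ab$ and $K_2=4\Gamma/\alpha$, both of which are $\widetilde O(1)$. Define the events $E=B\cap G(K_2)$ and $H_t=\{Z_t\ge\Gamma w_t\}$. Then
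$$W=\underbrace{\mathbb E\sum_tw_t\mathbb 1\{H_t\}}_{F_1}+\underbrace{\mathbb E\sum_tw_t\mathbb 1\{\overline H_t,E\}}_{F_2}+\underbrace{\mathbb E\sum_tw_t\mathbb 1\{\overline H_t,\overline E\}}_{F_3}.$$

**The term $F_1$.** By (10), $F_1\le\Gamma^{-1}\mathbb E\sum_tZ_t\le W/2$.

**The term $F_2$.** Consider a round counted in $F_2$ with $w_t\in(s,2s]$, where $s\in\mathcal S$. Lemma 7 gives
$$\Delta_t\le(\Gamma+5b)w_t\le4\Gamma s=K_2\alpha s .$$
On $G(K_2)$, all such queries lie in at most $N(K_2)$ cubes of $\mathcal Q(\alpha s)$.

In each cube, apply Lemma 2 with $t_0=0$, $L=1$, and $H_0$ the span of the coefficients of the polynomial from Lemma 3. This is permitted because $\alpha\le c_\lambda$ for large $T$. Since $\dim H_0\le(\bar q+1)^d$, the number of these rounds is at most $CN(K_2)(\bar q+1)^d\ell/s^2$. Therefore
$$F_2\le CN(K_2)(\bar q+1)^d\ell\sum_{s\in\mathcal S}\frac1s=\widetilde O(\sqrt T).$$

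**The term $F_3$.** By (5), $F_3\le T\,\mathbb P(\overline E)\le2/T$.

Since $W$ is finite, $W\le2F_2+2F_3=\widetilde O(\sqrt T)$. Substituting into (11) completes the proof. ∎

### C.4 Proof of Corollary 1

For $t\le T$, we have $\mathbb Ef(X_t)=\mathbb E\mu_T(X_t)\le\mathbb E\mu_T^*=\mathbb Ef(\hat X_T)$. Hence $\mathbb E[f^*-f(\hat X_T)]\le\mathbb ER_T/T$.

If $\mathbb ER_T\le C\sqrt T\ell^\kappa$, then $\sum_{j\ge1}2^{-j/2}j^{-\kappa-2}R_{2^j}$ has finite expectation. Its terms are thus almost surely bounded. Since $R_T$ is nondecreasing, the almost sure bound follows. ∎

## D Proof of linear regret for GP-EI-3 (Proof of Theorem 2)

### D.1 Statement of the Lemma

For $j\ge1$, let $r_j=2^{jd/\nu}$ in case (M) and $r_j=(j/\log(j+2))^d$ for the SE kernel. In both cases $r_j\le r_{j+1}\le Cr_j$. Fix an open cube $O\subseteq\mathcal X$. Constants in this appendix may depend on $O$.

**Lemma 8.**

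(i) For each $j\ge1$, all $v(x)$, $x\in\mathcal X$, lie within $c_\lambda2^{-j-1}$ of a subspace of dimension at most $Cr_j$.

(ii) There is a sequence $\delta_j\to0$ such that, for all large $j$, there are at least $cr_j$ functions $g_i$ and points $z_i\in\mathcal X$ with
$$g_i(z_i)=1,\qquad\|g_i\|_k^2\le\frac{4^j}2,\qquad\sum_ig_i(x)^2\le C\,\mathbb 1\{x\in O\}+\delta_j\quad(x\in\mathcal X).$$

### D.2 Proof of Lemma 8

**Case (M).** For (i), apply Lemma 3 with $\varepsilon=c_\lambda2^{-j-1}$, and take the span of all coefficients over all cubes.

For (ii), take $n=\lfloor c2^{j/\nu}\rfloor$ with $c$ small. Use those bumps $\psi_i$ of Appendix B.4 that belong to one parity class and are supported in $O$, with $z_i\in Q_i$. Their number is of order $n^d$, and (3) gives the norm bound. Here $\delta_j=0$.

**The SE kernel.** Now $\Pi$ is Gaussian, so $\int|\omega|^{2m}\,\Pi(d\omega)\le C^mm!$. By (2) with $n=1$, the Taylor polynomial of degree $q$ approximates $v$ on $\mathcal X$ within $C^q/\sqrt{q!}$. A degree $q\le Cj/\log(j+2)$ therefore proves (i).

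For (ii), let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, with zeros $y_1,\dots,y_n$. The Lagrange polynomials at these zeros are
$$P_i(y)=\frac{\mathsf T_n(y)}{\mathsf T_n'(y_i)(y-y_i)}=\frac1n\Big(1+2\sum_{m=1}^{n-1}\mathsf T_m(y_i)\mathsf T_m(y)\Big).$$
We need three properties.

- Since $|\mathsf T_n'(y_i)|\ge n$, we have $|P_i(y)|\le1/(n|y-y_i|)$ on $[-1,1]$.
- Discrete orthogonality gives $\sum_iP_i(y)^2=\frac1n\big(1+2\sum_{m=1}^{n-1}\mathsf T_m(y)^2\big)\le2$ on $[-1,1]$.
- The absolute values of the coefficients of $\mathsf T_m$ sum to at most $3^m$, so those of $P_i$ sum to at most $3^n$.

Write $O=\prod_{a=1}^dO_a$. Retain the multi-indices $i$ for which each $y_{i_a}$ lies in the middle half of $O_a$. Consecutive zeros are at most $\pi/n$ apart, so at least $cn^d$ multi-indices are retained when $n$ is large. Put $z_i=(y_{i_1},\dots,y_{i_d})$ and
$$g_i(x)=e^{(|z_i|^2-|x|^2)/2h^2}\prod_{a=1}^dP_{i_a}(x_a).$$
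Then $g_i(z_i)=1$. The first two properties give $\sum_ig_i^2\le C$ on $\mathcal X$ and $\sum_ig_i^2\le C/n$ on $\mathcal X\setminus O$.

Expanding the factor $e^{x\cdot x'/h^2}$ of the kernel in a power series shows that
$$\Big\|e^{-|x|^2/2h^2}\sum_\gamma a_\gamma x^\gamma\Big\|_k^2\le\sum_\gamma a_\gamma^2\,h^{2|\gamma|}\gamma!\,.$$
By the third property, $\|g_i\|_k^2\le C^n(n!)^d$. Taking $n=\lfloor cj/\log(j+2)\rfloor$ with $c$ small proves (ii). ∎

### D.3 Proof of Theorem 2

Let $\bar\sigma_t=\max_x\sigma_t(x)$.

**Step 1: the queries eventually have nearly maximal width.** The martingale $\mathbb E[\|f\|_\infty\mid\mathcal F_t]$ converges almost surely and dominates $\|\mu_t\|_\infty$. Hence $M=1+\sup_t\|\mu_t\|_\infty$ is almost surely finite. On the other hand,
$$m_t\ge\max_{i\le t}\eta_i-\|f\|_\infty\to\infty\quad\text{almost surely}.$$
So there is a finite random $t_0$ with $m_t\ge3M$ for all $t\ge t_0$.

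Let $t\ge t_0$, let $\bar x$ maximize $\sigma_t$, and suppose that $\sigma_t(x)<\bar\sigma_t/2$. Then
$$\frac{m_t-\mu_t(x)}{\sigma_t(x)}\ge\frac{2(m_t-M)}{\bar\sigma_t}\ge\frac{m_t+M}{\bar\sigma_t}\ge\frac{m_t-\mu_t(\bar x)}{\bar\sigma_t}.$$
Since $\Psi$ is positive and decreasing, $\mathrm{EI}_t(x;m_t)<\mathrm{EI}_t(\bar x;m_t)$. Consequently,
$$w_{t+1}\ge\bar\sigma_t/2\qquad(t\ge t_0).\tag{12}$$
The next two steps are deterministic consequences of (12), so they hold for all cubes $O$ simultaneously.

**Step 2: the maximal width decreases quickly.** For $j\ge0$, let $\tau_j=\inf\{t\ge t_0:\bar\sigma_t\le2^{-j}\}$, so that $\tau_0=t_0$. If $\tau_{j-1}<t\le\tau_j$, then (12) gives $w_t>2^{-j-1}$.

Apply Lemma 2 from time $\tau_{j-1}$, with $Q=\mathcal X$, $s=2^{-j-1}$, $L=2^{1-j}$ and the subspace of Lemma 8(i). By induction on $j$, each $\tau_j$ is finite and $\tau_j-\tau_{j-1}\le C4^jr_j$. Summing gives
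$$\tau_{j+1}\le C4^jr_j\qquad\text{for all sufficiently large }j.\tag{13}$$
Also $\tau_j\to\infty$ by (1).

**Step 3: small widths require many queries in $O$.** Let $N_t(O)$ be the number of queries in $O$ up to time $t$. Take $j$ large and $\tau_j\le t<\tau_{j+1}$. Each function in Lemma 8(ii) can be written as $g_i(x)=\langle\theta_i,v(x)\rangle$ with $\|\theta_i\|=\|g_i\|_k$. The Cauchy–Schwarz inequality gives
$$1=g_i(z_i)^2\le\sigma_t(z_i)^2\,\|\theta_i\|_{V_t}^2\le4^{-j}\Big(\frac{4^j}2+\frac1\lambda\sum_{u\le t}g_i(X_u)^2\Big).$$
Thus $\sum_{u\le t}g_i(X_u)^2\ge\lambda4^j/2$. Summing over $i$ yields
$$c\,4^jr_j\le C\,N_t(O)+\delta_jt .$$
By (13), the left side is at least a positive constant times $t$. Since $\delta_j\to0$, we conclude that $\liminf_tN_t(O)/t>0$.

**Step 4: the regret is linear.** For fixed $x\ne x'$, the difference $f(x)-f(x')$ is a nondegenerate Gaussian variable. So $f$ is almost surely nonconstant. By continuity there are an open cube $O$ and a number $\Delta>0$ such that $f\le f^*-\Delta$ on $O$. Then $R_T\ge\Delta N_T(O)$, and $\liminf_TR_T/T>0$ almost surely.

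Fatou's lemma gives $\liminf_T\mathbb ER_T/T>0$. The matching upper bound is $\mathbb ER_T\le2T\,\mathbb E\|f\|_\infty$. ∎
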